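# False discovery rate control under increased precision: how many bits can an empirical-Bayes mixture use?

Claude

*Autonomous unpublished manuscript*

## Abstract

When $p$-values are stored as $\gamma$-bit integers, the false discovery rate (FDR) can be controlled by fitting a two-component normal mixture to binned $z$-scores. We ask whether such a fit can safely use all of the stored bits. For $n$ independent tests of true null hypotheses, and $\gamma$ of order $\log n$, we find the limiting FDR of the unconstrained fit. It depends on the precision only through $c=\lim 2^\gamma(\log n)/n$. At nominal level $\beta$, it is zero exactly when $c\le\beta^{-1}\log\beta^{-1}-\beta^{-1}+1$, and it is one when $c=\infty$. In between, it is given by Jeffreys measure on a Kullback–Leibler sphere of discretized normal densities. We also show that the log-likelihood ratio for the second component grows with the number of bits along a staircase with infinitely many plateaus. This yields a screening rule that restores control.

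# 1 Introduction

Large imaging experiments produce millions of simultaneous tests, whose errors are commonly managed through the false discovery rate (FDR; Benjamini & Hochberg, 1995). The empirical-Bayes (EB) approach converts each $p$-value $P_i$ to a $z$-score $Z_i=\Phi^{-1}(1-P_i)$ and estimates the null distribution from the data (Efron, 2004). In the version of McLachlan et al. (2006), one fits
$$g=\pi_0f_0+\pi_1f_1,\qquad f_k=\phi(\cdot;\mu_k,\sigma_k^2),\tag{1}$$
and rejects the hypotheses that are unlikely to come from $f_0$. Here $\phi(\cdot;\mu,\sigma^2)$ is a normal density, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

Nguyen et al. (2018) observed that neuroimaging $p$-values are often stored as 8-bit or 16-bit integers, which biases the usual fit. They used the binned likelihood of McLachlan & Jones (1988) instead, and proved consistency for fixed bins and variances bounded away from zero. They set aside 32-bit and 64-bit formats as largely free of the problem.

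The encoding supplies bins of its own, one for each stored value. With these bins, the binned likelihood is the exact likelihood of the stored data, and it is bounded without any constraint on the variances. Does maximizing it control the FDR? We answer this question when every null hypothesis is true. The answer is yes only up to a critical precision.

The unbinned likelihood of (1) is unbounded (Kiefer & Wolfowitz, 1956) and has spurious maxima at tight groups of observations (Day, 1969). Accounting for measurement precision is a classical remedy (see Aitkin, 2001). The closest result to ours is that of Biernacki (2007), who showed that the binned likelihood can still be maximized by a point mass in an occupied bin. Tanaka & Takemura (2006) proved consistency under exponentially small variance floors when the number of components is correct. With a surplus component and known variances, the log-likelihood ratio has order $\log\log n$ (Hartigan, 1985; Liu & Shao, 2004). For compact parameter spaces, the Bayesian information criterion (BIC) and its modifications are studied by Keribin (2000) and Nguyen & Nguyen (2025). None of these results describes the surplus component of a finely binned fit or the discoveries that it produces.

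We obtain the limiting distribution of that component at the critical precision, and from it the limiting FDR. The proof reduces the fit to a scan of a Poisson process, of the kind considered by Rabinowitz & Siegmund (1997). We analyze the scan by the change of measure of Siegmund & Yakir (2000).

Section 2 defines the procedure. Section 3 describes the effects of precision on the likelihood, the fit and the FDR. Section 4 treats screening, and Section 5 concludes. Proofs are in the Appendix.

# 2 Binned Estimation from Integer-Encoded $p$-values

## 2.1 Encoding and Likelihood

Let $P_1,\dots,P_n$ be independent and uniform on $(0,1)$, and put $M=2^\gamma-1$. The $\gamma$-bit $p$-type encoding of Nguyen et al. (2018) rounds $P_i$ to the nearest multiple of $1/M$. It thus records the bin $B(i)$ containing $Z_i$, among the $M+1$ bins with cut points
$$b_j=\Phi^{-1}\big((j-1/2)/M\big),\qquad j=1,\dots,M.$$
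For a density $g$, write $g(B)=\int_Bg$ and
$$L(g)=\sum_{i=1}^n\log\frac{g(B(i))}{\phi(B(i))}.$$

Let $L_1$ be the supremum of $L$ over all normal densities, and $L_2$ its supremum over all mixtures (1). Since the latter need not be attained, let $\hat g$ be any measurable choice of mixture with $L(\hat g)\ge L_2-1/n$. We call the heavier component the null, so that $\hat\pi_0\ge\hat\pi_1$. Remark 1 treats labeling by the means.

## 2.2 The Empirical-Bayes Rule

The estimated probability that hypothesis $i$ is null, given its stored value, is
$$\tau_i=\hat\pi_0\hat f_0(B(i))/\hat g(B(i)).$$
Nguyen et al. (2018) use the corresponding ratio of densities. We use bin probabilities, which remain meaningful when the stored value is zero or one.

Fix $\beta\in(0,1)$. The EB rule rejects the largest set of the form $\{i:\tau_i\le t\}$ on which the average of the $\tau_i$ is at most $\beta$. Every rejection is false, so
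$$\mathrm{FDR}=\mathbb P\big(\min_i\tau_i\le\beta\big).$$
All limits are taken along sequences with $n\to\infty$ and
$$\frac{\log M}{\log n}\to a\in(0,\infty),\qquad \frac{M\log n}{n}\to c\in[0,\infty].$$

# 3 The Effects of Increased Precision

## 3.1 The Effect on the Likelihood

Define $\Lambda(a)=a$ for $a\le1$ and, with $1/0=\infty$,
$$\Lambda(a)=\max_{j\in\mathbb N}\min\Big\{j(a-1),\frac j{j-1}\Big\}\qquad\text{for }a>1.$$
This function is continuous, nondecreasing and at most $a$. For each $j\ge2$ it equals $j/(j-1)$ on the plateau
$$\frac j{j-1}<a<\frac j{j-1}+\frac1{(j-1)^2},\tag{2}$$
where $j$ is the only maximizing index. It is linear between consecutive plateaus.

**Proposition 1.** *We have $(L_2-L_1)/\log n\to\Lambda(a)$ in probability. On the plateau (2),*
$$\mathbb P\Big(L_2-L_1\le\frac{j\log n}{j-1}+x\Big)\to\exp\big(-\kappa_je^{-(j-1)x/j}\big),\qquad \kappa_j=\frac{j^{3j/2-1}}{j!\,\Gamma(\frac{j+1}2)(2e^3)^{(j-1)/2}}.$$

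On this plateau the second component fits the tightest group of $j$ observations. Further bits gain nothing until a group of $j-1$ can overtake it.

## 3.2 The Effect on the Fitted Mixture

Put $N=n/\log n$ and $X_i=N\Phi(Z_i)$. On this scale the bounded bins become *cells* of width $\delta_n=N/M$, centered at multiples of $\delta_n$. We extend the cells over the whole line.

For $\theta=(w,\mu,\sigma)$ with $w,\sigma>0$, let $s_\theta$ be the step function obtained by averaging $w\phi(\cdot;\mu,\sigma^2)$ over each cell. With $h(s)=(1+s)\log(1+s)-s$, define
$$K(\theta)=\int h(s_\theta),\qquad I(\theta)=\int\frac{\nabla s_\theta\nabla s_\theta^\top}{1+s_\theta},$$
where gradients are taken in $\theta$. These are the Kullback–Leibler divergence from unit intensity, and the Fisher information, of a Poisson process with intensity $1+s_\theta$.

For $c>0$, apply these definitions with cell width $\delta=1/c$, with no averaging if $\delta=0$. Each $\omega\in[-1/2,1/2)$ and $\sigma>0$ determine a unique $w$ for which $\theta=(w,\omega\delta,\sigma)$ has $K(\theta)=1$. At this $\theta$, set
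$$\nu(d\omega,d\sigma)=\frac{\sqrt{\det I(\theta)}}{(2\pi)^{3/2}\,\partial_wK(\theta)}\,d\omega\,d\sigma,\qquad \bar s(\omega,\sigma)=\|s_\theta\|_\infty.\tag{3}$$
Thus $\nu$ is the measure that the Jeffreys prior induces on the sphere $K=1$. The factor $\sqrt{\det I}$ arises as in the formula of Barndorff-Nielsen (1983). Let $\kappa$ be the total mass of $\nu$.

We represent the second component of (1) on the new scale by
$$\theta=\big(N\pi_1,\;N\Phi(\mu_1),\;N\phi(\mu_1)\sigma_1\big).\tag{4}$$
Let $\hat\theta=(\hat w,\hat\mu,\hat\sigma)$ correspond to $\hat g$, and let $\hat\omega$ be $\hat\mu/\delta_n$ minus its nearest integer.

**Proposition 2.** *Let $0<c<\infty$. Then $0<\kappa<\infty$, $K(\hat\theta)\to1$ in probability, and $(\hat\omega,\hat\sigma)$ converges in distribution to $\nu/\kappa$. Moreover,*
$$\mathbb P\big(L_2-L_1\le\log n-\tfrac12\log\log n+x\big)\to\exp(-\kappa e^{-x}).$$

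At this precision the fitted component does not collapse to a point mass. It spreads over a random number of neighboring stored values.

## 3.3 The Effect on the FDR

Our main result is the following. Put
$$c_\beta=\beta^{-1}\log\beta^{-1}-\beta^{-1}+1.$$

**Proposition 3.** *The FDR of the EB rule converges to $\Psi_\beta(c)$, where $\Psi_\beta(0)=0$, $\Psi_\beta(\infty)=1$, and*
$$\Psi_\beta(c)=\kappa^{-1}\,\nu\{\bar s>\beta^{-1}-1\}\qquad\text{for }0<c<\infty.$$
*The function $\Psi_\beta$ is continuous on $[0,\infty]$. It vanishes for $c\le c_\beta$ and lies strictly between zero and one for $c_\beta<c<\infty$.*

The critical precision is therefore $\log_2(c_\beta n/\log n)$ bits. For $\beta=0.1$ we have $c_\beta\approx14.03$, and at $n=10^6$ the formula gives about 20 bits. This lies between the 16-bit and 32-bit integer formats.

*Remark* 1. Nguyen et al. (2018) call the component with the smaller mean the null. Suppose that $\hat g$ is selected symmetrically under $z\mapsto-z$, with ties between the means broken by a fair coin. The limiting FDR under their labeling is then $\{1+\Psi_\beta(c)\}/2$. Indeed, the lighter component is labeled null with probability $1/2$, independently of the reflection-invariant event $\{\min_i\tau_i\le\beta\}$. The Appendix shows that this component is narrow, so when it is labeled null, the observations away from it are rejected.

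# 4 Screening by the Likelihood Ratio

A natural safeguard is to reject nothing unless $L_2-L_1>t_n$, and otherwise to apply the EB rule. The BIC corresponds to $t_n=\frac32\log n$, which is exactly the height of a plateau.

**Proposition 4.** *If $t_n=(1+\epsilon)\gamma\log2$ for some $\epsilon>0$, then the FDR of the screened rule tends to zero for every $a$. If $t_n=\frac32\log n$, then for every $\beta$ it tends to*
$$\begin{cases}0,&a<3/2,\\ 1-\exp\{-9\sqrt3/(4e^3)\}\approx0.176,&3/2<a<7/4,\\ 1,&a>7/4.\end{cases}$$

*Remark* 2. Suppose instead that the $z$-scores follow a fixed mixture of two distinct normal components. Lemma 1 below holds with this mixture in place of $\phi$, and single normals stay a positive Hellinger distance from it. Hence $L_2-L_1$ grows at least linearly in $n$, and the screen is passed with probability tending to one.

# 5 Conclusions

Rounding makes the normal mixture likelihood bounded, but this does not make it safe to maximize. When all null hypotheses hold, the EB rule begins to make false discoveries once the number of stored values passes $c_\beta n/\log n$. Control can be restored by using fewer values, or by screening with a threshold proportional to the number of bits.

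These results are asymptotic and assume independence. We have not treated spatially correlated tests, encodings of test statistics, or the accuracy of the limits at a given $n$.

# Appendix

Write $\ell=\log n$. The constant $C$ may change between occurrences but does not depend on $n$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, and "whp" means with probability tending to one.

## Reduction to a Narrow Component

The *window* of a component with parameters $(\pi,\mu,\sigma)$ is $[\mu-\ell\sigma,\mu+\ell\sigma]$. Its mass outside the window is negligible. Call the component *reduced* if its window contains a cut point, $\pi\ge e^{-\ell^2}$, and $1/(M\ell)\le\sigma\le e^{\ell^2}$.

Any component can be reduced with a negligible change in its weighted bin probabilities. If its window lies inside a bin, translate it until it touches a cut point. Next, dilate it about a cut point in its window until $\sigma$ is in range, which preserves the mass on each side of that point. For $\sigma\le1/(M\ell)$ the window contains no other cut point, and for $\sigma\ge e^{\ell^2}$ the bounded bins have negligible mass. Finally, raise the weight if necessary, at the expense of the other component.

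Partition the parameters into *boxes* by dividing $\log\pi$ and $\log\sigma$ into steps of $\ell^{-3}$, and $\mu$ into steps of $\ell^{-3}$ times the least $\sigma$ of the step. Since $|b_j|\le C\sqrt\ell$, the reduced components occupy:

- at most $\ell^C$ boxes if their windows contain a given cut point, and hence $M\ell^C$ boxes in all;
- at most $\ell^C/t$ boxes if they have $\sigma\ge t$, where $t\le1$.

Put $H^2(g)=\sum_B\big(\sqrt{g(B)}-\sqrt{\phi(B)}\big)^2$.

**Lemma 1.** *Whp, $L(g)\le C\ell-nH^2(g)$ for every mixture (1).*

*Proof.* Let $\epsilon=n^{-a-3}$. Subdividing the boxes gives $n^C$ mixtures $g'$ such that every $g$ is within $\epsilon$ of one of them on every bin. For this $g'$ we have $nH^2(g)\le nH^2(g')+1$, and
$$\mathbb E\prod_i\Big(\frac{g'(B(i))+\epsilon}{\phi(B(i))}\Big)^{1/2}\le\Big(1-\frac{H^2(g')}2+\sqrt{\epsilon(M+1)}\Big)^n\le e^{1-nH^2(g')/2}.$$
Apply Markov's inequality and a union bound. ∎

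Let $\mathcal G$ be the set of reduced mixtures with $\pi_0\ge\pi_1$ and $H^2\le C\ell/n$, for a large constant $C$. Any sequence from $\mathcal G$ converges weakly to $\phi$. Along a subsequence, each weighted component converges to zero, an atom, or a multiple of a normal law. By identifiability of finite normal mixtures (Teicher, 1963), $(\mu_0,\sigma_0)\to(0,1)$ uniformly on $\mathcal G$. In particular, $g(B)\ge n^{-C}$ for all $g\in\mathcal G$ and all bins.

Since $L_2\ge0$, the reduction of $\hat g$ lies in $\mathcal G$ whp. We replace $\hat g$ by its reduction, which changes $L(\hat g)$ and the $\tau_i$ negligibly.

**Lemma 2.** *Fix a deterministic family of $m\le n^C$ boxes. Whp, every $g\in\mathcal G$ whose second component lies in one of them has $L(g)\le\log m+C\log\ell$.*

*Proof.* The first component occupies at most $\ell^C$ boxes. Fix a box for each component, let $Q$ be the corresponding part of $\mathcal G$, and choose $\bar g\in Q$. Comparing densities on the windows gives $|g(B)/\bar g(B)-1|\le C/\ell$ for $g\in Q$. Define a Euclidean norm by
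$$\|v\|^2=\sum_B\{\phi(B)+\bar g(B)\}\,v(B)^2/\bar g(B)^2.$$
Then $\|g-\bar g\|^2\le C\ell/n$ on $Q$. Indeed, a bin with $\phi\le4\bar g$ contributes at most $C(\sqrt g-\sqrt{\bar g})^2$, and any other bin contributes at most $C(\sqrt\phi-\sqrt{\bar g})^2$.

Use the six coordinates $\log(\pi_k/\bar\pi_k)$, $(\mu_k-\bar\mu_k)/\bar\sigma_k$ and $\log(\sigma_k/\bar\sigma_k)$. Each $g(B)$ is holomorphic and uniformly bounded on a fixed polydisc. On $Q$, the vector $g-\bar g$ therefore differs negligibly from its Taylor polynomial of degree $J=\lceil\ell\rceil$. This polynomial takes values in a space of dimension $d\le(J+1)^6$, where its orthonormal coordinates are polynomials of degree at most $J$.

Choose a deterministic net $Q'\subset Q$ of size $n^C$ that approximates $L$ within one for every data set. Classify its members by a grid of mesh $(n\ell d)^{-1/2}$ in those $d$ coordinates, shifted so that no member lies on a grid hyperplane. Each coordinate needs at most $C\ell\sqrt d$ thresholds. Warren (1968) shows that $q\ge6$ polynomials of degree at most $J$ in six variables take at most $(4eJq/6)^6$ sign vectors in $\{\pm1\}^q$. Hence there are at most $\ell^C$ classes.

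Members $g,g'$ of one class have $\|g-g'\|\le2(n\ell)^{-1/2}$. The variable $y=\log\{g(B(1))/g'(B(1))\}$ satisfies $|y|\le C/\ell$ and $n\mathbb Ey^2\le C/\ell$. Also, by Cauchy–Schwarz,
$$n\mathbb Ey\le n\sum_B\frac{(\phi-g')(g-g')}{g'}\le CnH(g')\|g-g'\|\le C.$$
Bernstein's inequality now gives $L(g)\le L(g')+C$ whp, simultaneously for all $n^C$ such pairs in all boxes. Finally, $\mathbb Ee^{L(g')}=1$. Apply Markov's inequality to one representative of each of the $m\ell^C$ classes. ∎

It follows that, whp,
$$0\le L_1\le C\log\ell,\qquad L_2\le\log M+C\log\ell.\tag{5}$$
Put $\alpha=0.9\min(a,1)$. Call a mixture *narrow* if $\sigma_1\le n^{-\alpha}$ and its second window meets neither unbounded bin. By Lemma 2, whp the members of $\mathcal G$ that are not narrow satisfy
$$L(g)\le\alpha\ell+C\log\ell.\tag{6}$$

If $g\in\mathcal G$ is narrow, the bins meeting its second window have $\phi$-mass at most $C\ell n^{-\alpha}$. The bound on $H$ then gives $\pi_1\le C\ell n^{-\alpha}$. Comparing distribution functions at two cut points, near zero and one, gives $|\mu_0|+|\sigma_0-1|\le C(\ell n^{-\alpha}+\sqrt{\ell/n})$. Comparing densities on $[-\ell,\ell]$, we obtain, uniformly over the bins,
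$$\pi_0f_0(B)/\phi(B)=1+O(n^{-\alpha/2}).\tag{7}$$
The same holds for a single normal that attains $L_1$ within $1/n$.

Now let $a\ge1$. Consider any narrow mixture satisfying (7) and $\pi_1\le C\ell n^{-0.9}$, and define $\theta$ by (4). On the image of its second window, the law of $N\Phi(Z)$ under $f_1$ has density $\{1+O(\sigma_1\ell^4)\}\phi(\cdot;\mu,\sigma^2)$. Hence, up to a negligible term,
$$\frac{\pi_1f_1(B)}{\pi_0f_0(B)}=\{1+O(n^{-0.45})\}\,s_\theta(x)\qquad\text{for }x\in N\Phi(B).\tag{8}$$
By Chernoff's bound, whp the bins meeting any such window hold at most $C\ell n^{0.1}$ observations. Since $n\log\pi_0=-\ell w+o(1)$, we have, uniformly,
$$L(g)=L(f_0)+S(\theta)+o(1),\qquad S(\theta)=\sum_i\log\{1+s_\theta(X_i)\}-\ell w.$$
Every $\theta$ with $w,\sigma\le\ell$ and $\mu\in[N/\ell,N-N/\ell]$ arises in this way, with $f_0$ nearly attaining $L_1$. Uniformly over these $\theta$, whp,
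$$S(\theta)-o(1)\le L_2-L_1\le S(\hat\theta)+o(1),\tag{9}$$
where the second inequality requires $\hat g$ to be narrow.

We also use two elementary bounds. First, $\|s_\theta\|_\infty\le2w/(\sigma+\delta_n)$. Second, $s_\theta\ge w/\{C(\sigma+\delta_n)\}$ on any cell meeting $[\mu-3\sigma,\mu+3\sigma]$.

## Proof of Proposition 1

Multinomial counts are negatively associated (Joag-Dev & Proschan, 1983). So the probability that none of several counts reaches its threshold is at most the product of the individual probabilities of not doing so.

*The case $a\le1$.* Put $\lambda=n/M$. If a bounded bin holds $k\ge\lambda$ observations, then concentrating $f_1$ in it and taking $f_0=\phi$ gives
$$L_2\ge\max_{t\ge0}\{k\log(1+tM)-nt\}=\lambda h(k/\lambda-1)=:d(k).$$
Take the largest integer $k\ge\lambda$ with $d(k)\le\log M-\log\ell$. It exists because $d(\lceil\lambda\rceil)=o(\ell)$, and it satisfies $(k-\lambda)^2\le C\ell(\lambda+\ell)=o(n)$. Since $d(k+1)-d(k)\le\log\{(k+1)/\lambda\}=o(\ell)$, we have $d(k)=(a+o(1))\ell$.

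Zubkov & Serov (2013) show that $\mathbb P\{\mathrm{Bin}(n,p)\ge k\}\ge1-\Phi\big(\sqrt{2n\,\mathrm{KL}(k/n,p)}\big)$ for $np\le k<n$, where KL is the Bernoulli divergence. Here $n\,\mathrm{KL}(k/n,1/M)=d(k)+o(1)$, so this probability is at least $\sqrt\ell/(CM)$. Whp some bin therefore reaches $k$. Together with (5), this proves the claim.

*The case $a>1$.* Fix $j$ and $0<y<\min\{a-1,1/(j-1)\}$. Divide $[N/3,2N/3]$ into intervals of length $n^{-y}$. There are $n^{1+y+o(1)}$ of them, and each holds at least $j$ points with probability $n^{-jy+o(1)}$. Whp one does. Center $\theta$ there, with $\sigma=n^{-y}$ and $w=1/\ell$. Then $S(\theta)\ge(jy-o(1))\ell$, and (9) gives the lower bound $\Lambda(a)$.

By (6), we now know that **$\hat g$ is narrow whp, for every $a$**.

Choose $\epsilon>0$ with $1+\epsilon<\Lambda(a)$. Lemma 2 gives $\hat\sigma_1\le n^{-1-\epsilon}$ whp. Thus $\hat\sigma+\delta_n=n^{-y}$, where $\epsilon-o(1)\le y\le a-1+o(1)$. The expected number of sets of $j$ points with range at most $r$ is at most $n(\ell r)^{j-1}$. Hence, for each fixed $j\ge2$, whp
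$$\text{any }j\text{ of the }X_i\text{ have range at least }\ell^{-2}n^{-1/(j-1)}.\tag{10}$$
Let $j$ count the points within $\ell n^{-y}$ of $\hat\mu$. The others contribute negligibly to $S(\hat\theta)$. By (10), $j$ is bounded, and $y\le1/(j-1)+o(1)$ if $j\ge2$. Therefore
$$S(\hat\theta)\le j\{y\ell+\log(1+2\hat w)\}-\ell\hat w+o(1)\le jy\ell+o(1)\le(\Lambda(a)+o(1))\ell.$$

*The plateau.* Under (2), this display can be sharp only with the index $j$ of the plateau and $y=1/(j-1)+o(1)$. Each of the $j$ summands must then be $(y+o(1))\ell$. By the mean value theorem, there are $X_i'$ within $\delta_n$ of these $j$ points such that
$$S(\hat\theta)=\sum\log\{\hat w\phi(X_i';\hat\mu,\hat\sigma^2)\}-\ell\hat w+o(1).$$
Let $\rho$ be the standard deviation of the $j$ points, with divisor $j$. By (2) and (10), $\delta_n=o(\rho)$. Maximizing over the three parameters gives
$$S(\hat\theta)\le j\log\frac{j}{\sqrt{2\pi e^3}\,\ell\rho}+o(1).\tag{11}$$

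The volume of a cylinder about the diagonal of $[0,N]^j$ shows that the expected number of $j$-sets with $\ell\rho\le tn^{-1/(j-1)}$ tends to
$$\frac{j^{j/2}\pi^{(j-1)/2}}{j!\,\Gamma(\frac{j+1}2)}\,t^{j-1}.$$
This number is asymptotically Poisson, by factorial moments (cf. Silverman & Brown, 1978). Indeed, disjoint sets are independent, and connected overlapping families on $q>j$ indices contribute $O(n^{(j-q)/(j-1)})$.

The set with least $\rho$ lies in $[N/\ell,N-N/\ell]$ whp. Its mean and standard deviation, with $w=j/\ell$, attain the right side of (11). Apply (9) and take $t=j(2\pi e^3)^{-1/2}e^{-x/j}$. ∎

## Two Lemmas on the Scan

Let $0<c\le\infty$. Put $u=\ell-\frac12\log\ell$, so that $\ell^{1/2}e^{-u}=1/N$. Fix $x$, put $v=u+x$, and call $\theta$ *high* if $S(\theta)>v$.

We compare the $X_i$ with a Poisson process of intensity $\ell$ on $\mathbb R$. On a subset of $[0,N]$ with expected count $m$ and observed count $k$, the density of the sample relative to this process is
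$$\mathbb P\{\mathrm{Poi}(n-m)=n-k\}\big/\mathbb P\{\mathrm{Poi}(n)=n\}.\tag{12}$$
For $m\le n^{1/4}$ this is at most $1+o(1)$. It equals $1+o(1)$ unless $k>n^{1/3}$, which has negligible probability. Outside an event of negligible probability, points farther than $\ell(\sigma+\delta_n)$ from $\mu$ affect $S(\theta)$ negligibly. Adding points outside $[0,N]$ only increases $S$. We may therefore prove the local estimates below for the Poisson process.

Let $\mathbb P_\theta$ be the Poisson law with intensity $\ell(1+s_\theta)$, so that $d\mathbb P_\theta/d\mathbb P=e^{S(\theta)}$. Under $\mathbb P_\theta$, write
$$S(\theta')=\ell\{K(\theta)-K(\theta,\theta')\}+\sqrt\ell\,Y(\theta').$$
Here $Y$ is centered, and $K(\theta,\theta')\ge0$ is the divergence of the intensity $1+s_\theta$ from $1+s_{\theta'}$. Put $y=(v-\ell K(\theta))/\sqrt\ell$.

We need one inequality twice. Suppose that $\|s_\theta\|_\infty\le C$ and $\|s_\theta\|_2\ge1/C$. Split the process into two independent halves. Let $W\le W'+W''$, where $W'$ and $W''$ each depend on one half and $\mathbb E_\theta e^{6W'},\mathbb E_\theta e^{6W''}\le C$. By the Berry–Esseen theorem, either half of $S(\theta)$ lies in a given unit interval with probability at most $C\ell^{-1/2}$. Conditioning on the other half gives
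$$\mathbb P_\theta\{S(\theta)\in[t,t+1),\ W\ge r\}\le C\ell^{-1/2}e^{-3r}.\tag{13}$$

For fixed $U$, let $\Theta_U$ consist of the $\theta$ with $\mu\in[0,N]$, $\sigma\le n^{0.1}$, $\|s_\theta\|_\infty\le U$ and $\|s_\theta\|_2\le U$.

**Lemma 3.** *The following hold for fixed $R\ge1$ and $\eta>0$, with $C$ independent of $x$, $R$ and $\eta$.*

*(i) The probability that some $\theta\in\Theta_U$ is high is at most $Ce^{-x}+o(1)$.*

*(ii) Let $c<\infty$, and prescribe $o(N)$ unit intervals. With probability at least $1-Ce^{-x}/R-o(1)$, every high $\theta\in\Theta_U$ has $\sigma\in[1/R,R]$ and $|K(\theta)-1|\le\eta$, and its $\mu$ lies in an occupied cell and outside those intervals.*

*Proof.* First let $c=\infty$ and $\sigma\le\sigma_*$. For large $n$ we have $s_\theta(t)\le CU\exp\{-(t-\mu)^2/(32\sigma_*^2)\}$. So $S(\theta)$ is at most $CU$ times the largest count in an interval of length $\sigma_*$. If $\sigma_*$ is a small enough constant, Chernoff's bound makes this less than $\ell/2$ whp. When $c<\infty$, put $\sigma_*=\delta_n$ instead.

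Cover the remaining parameters by charts of two kinds.

- For $2^k\sigma_*\le\sigma\le2^{k+1}\sigma_*$ and $k\ge0$, use the coordinates $(2^{-k/2}w,2^{-k}\mu,2^{-k}\sigma)$, with the second in a unit interval. There are $O(N2^{-k})$ such charts.
- For $c<\infty$ and $\sigma\le\delta_n$, let $b$ be the cell boundary nearest $\mu$, put $t=(\mu-b)/\sigma$, and use $(w,\arctan t,\sigma)$. There are $O(N)$ such charts.

The charts have uniformly bounded diameters. On each, $\theta\mapsto s_\theta$ is uniformly bounded and Lipschitz into $L^2$ and $L^\infty$, and $\|s_\theta\|_2$ is comparable to the first coordinate. For the first kind this follows by scaling. For the second, differentiate the cumulative masses $w\Phi(j\delta_n/\sigma-t)$ and use $|j\delta_n/\sigma-t|\ge\max\{|t|,|j|\delta_n/(2\sigma)\}$.

Divide each chart into cubes of side $\ell^{-1/2}$, with base points aligned in columns along the first coordinate. For a cube with base point $\theta$, let $\Delta=\sqrt\ell\sup|Y(\theta')-Y(\theta)|$ over the cube. Then $\sup S\le S(\theta)+\Delta$. The exponential formula for Poisson sums gives
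$$\mathbb E_\theta e^{\lambda\sqrt\ell\{Y(\theta')-Y(\theta'')\}}\le e^{C\lambda^2\ell|\theta'-\theta''|^2}\qquad\text{when }|\lambda||\theta'-\theta''|\le1.$$
By dyadic chaining, every fixed exponential moment of $\Delta$ is bounded. The same holds for $|Y(\theta)|$, and for either half of the process.

By Cauchy–Schwarz, the probability that the cube contains a high point is at most
$$e^{-2v}\mathbb E_\theta e^{S(\theta)+2\Delta}\le Ce^{-2v}\exp\Big\{\frac\ell2\int(3s_\theta^2+s_\theta^3)\Big\}.$$
If $\|s_\theta\|_2$ is below a small constant, this is at most $n^{-3/2}$, so these cubes contribute $o(1)$ in total.

For the other cubes, take $W=|Y(\theta)|+\Delta$. If $S(\theta)-v\in[m,m+1)$ and the cube contains a high point, then $W\ge(-m-1)_++|y|-(|m|+1)/\sqrt\ell$. Summing (13) over integers $m$ gives
$$\mathbb P(\sup S>v)=\mathbb E_\theta\big[e^{-S(\theta)};\sup S>v\big]\le C\ell^{-1/2}e^{-v}e^{-|y|}.$$
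Since $w\partial_wK\ge K\ge1/C$, successive values of $y$ in a column differ by at least $1/C$. Each column thus contributes at most $Ce^{-x}/(N\ell)$, and each chart at most $Ce^{-x}/N$. This proves (i).

For (ii), there are $O(N/R)$ charts with $\sigma>R$, and $O(N\ell/R+N\sqrt\ell)$ columns with $\sigma<1/R$. Among the charts with $\sigma\le R$, only $o(N)$ meet the prescribed intervals or the two end cells. Cubes with $|K-1|>\eta$ have $|y|\ge\eta\sqrt\ell/2$. Finally, a remaining cube has $\mu$ in at most two cells. For either cell,
$$\mathbb P(\sup S>v,\ \text{cell empty})\le e^{-v}\mathbb E_\theta[e^\Delta;\text{cell empty}]\le Ce^{-v}n^{-\delta_n/2},$$
which sums to $o(1)$. ∎

The map $\theta\mapsto s_\theta$ is injective, because its cumulative masses determine $w$, $\mu$ and $\sigma$. Also $I(\theta)$ is nonsingular, since a nonzero quadratic times a normal density has constant sign far out. Thus $\nu$ has a positive continuous density.

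Let $D_R=[-1/2,1/2)\times[1/R,R]$. Let $D\subset D_R$ have a boundary of measure zero, with $D=D_R$ if $c=\infty$. For a *block*, meaning an interval of length $T=\ell^3$, let $\Theta(D)$ consist of the $\theta$ with $\mu$ in the block, $(\omega,\sigma)\in D$ and $1/2\le K(\theta)\le2$. Here $\omega$ is $\mu/\delta_n$ minus its nearest integer.

**Lemma 4.** *For the Poisson process, uniformly over blocks,*
$$\mathbb P\Big(\sup_{\Theta(D)}S>v\Big)=\frac TN\{\nu(D)e^{-x}+o(1)\}.$$

*Proof.* Take a rectangle $\Theta^+$ of volume $O(T)$ containing a fixed-width neighborhood of $\Theta(D)$, with $w$ and $\sigma$ in compact subsets of $(0,\infty)$. Put $\Omega=\int_{\Theta^+}e^{S}$. Let $E$ be the event in the lemma, intersected with the event $\sum_ie^{-\mathrm{dist}(X_i,\text{block})}\le\ell^5$. The latter fails with negligible probability under $\mathbb P$ and each $\mathbb P_\theta$. It implies $|\nabla S|\le C\ell^5$, and hence $\Omega\ge\ell^{-C}\exp(\sup_{\Theta^+}S)$. We have the identity
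$$\mathbb P(E)=\int_{\Theta^+}\mathbb E_\theta[\Omega^{-1};E]\,d\theta.\tag{14}$$
Since $\Omega^{-1}\le\ell^Ce^{-v}$ on $E$, we may ignore events whose $\mathbb P_\theta$-probability is $O(\ell^{-A})$ for every $A$.

*Quadratic approximation.* All derivatives of $Y$ have uniformly bounded moments. By Sobolev's inequality on $O(T)$ sets of fixed size, we may assume that $Y$ and its first two derivatives are at most $\ell^{1/20}$ on $\Theta^+$. Injectivity, nonsingularity, periodicity and compactness give $K(\theta,\theta')\ge\min(1,|\theta-\theta'|^2)/C$.

Put $\xi=\nabla Y(\theta)$ and $r=\ell^{-2/5}$. Within distance $r$ of $\theta$,
$$S(\theta+t/\sqrt\ell)=S(\theta)+t^\top\xi-\tfrac12t^\top I(\theta)t+o(1).$$
Outside this ball, $S\le S(\theta)-\ell^{1/5}/C$. If $\theta$ is farther than $r$ from $\Theta(D)$, then $E$ forces $S(\theta)\ge v+\ell^{1/5}/C$, so such $\theta$ contribute $o(T/N)$ to (14). For the other $\theta$, put $S^*=S(\theta)+\frac12\xi^\top I(\theta)^{-1}\xi$. Then
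$$\Omega=(1+o(1))\,e^{S^*}(2\pi/\ell)^{3/2}\det I(\theta)^{-1/2}.$$
Moreover, $\sup_{\Theta(D)}S\le S^*+o(1)$, with equality if the ball lies in $\Theta(D)$. It remains to evaluate
$$F(\theta)=\mathbb E_\theta\big[e^{-(S^*-v)};S^*>v+o(1)\big].$$

*Domination.* When $S(\theta)-v\in[m,m+1)$, the integrand is at most $C\min(1,e^{-m})$. It vanishes unless $|\xi|^2\ge(-m-2)/C$, and we also have $|Y(\theta)|\ge|y|-|m|-1$. By (13) with $W=|Y(\theta)|+|\xi|$, this event contributes at most
$$C\ell^{-1/2}(1+|m|)^{-2}(1+|y|)^{-2}.\tag{15}$$

*Local limit.* We use the Fourier method of Stone (1965). Pass to a subsequence on which $y$ converges and, after translation by whole cells, so does $\theta$. Given $t_0$, there is a unit interval on which $1/C\le\log(1+s_\theta)\le1/t_0$. The Poisson characteristic function and the inequality $1-\cos(p+q)\ge(1-\cos p-q^2)/2$ then give, for fixed $z$,
$$\big|\mathbb E_\theta e^{itS(\theta)+iz^\top\xi}\big|\le Ce^{-\ell t^2/C},\qquad|t|\le t_0.$$

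Let $\psi$ be integrable with compactly supported Fourier transform. Apply Fourier inversion to $\sqrt\ell\,\mathbb E_\theta[\psi(S(\theta)-v)e^{iz^\top\xi}]$, and rescale $t$ by $\sqrt\ell$. The last bound allows dominated convergence, and the central limit theorem for $(Y(\theta),\xi)$ identifies the limit. Thus $\sqrt\ell$ times the law of $(S(\theta)-v,\xi)$ converges, weakly on bounded ranges of its first coordinate, to
$$\phi(y;0,V)\times(\text{Lebesgue measure})\otimes(\text{a Gaussian probability law}),$$
where $V=\int(1+s_\theta)\log^2(1+s_\theta)$.

For each $\xi$, the integrand of $F$ has limiting Lebesgue integral one. With (15), this gives $\sqrt\ell F(\theta)=\phi(y;0,V)+o(1)$, uniformly for bounded $y$. The bound (15) also shows that points within $r$ of the boundary of $\Theta(D)$ contribute $o(T/N)$. Hence
$$\mathbb P(E)=\Big(\frac\ell{2\pi}\Big)^{3/2}e^{-v}\int_{\Theta(D)}\sqrt{\det I}\,F\,d\theta+o(T/N).$$
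Substitute $|dw|=dy/(\sqrt\ell\,\partial_wK)$ and integrate over $y$, using (15) for domination. By (3), the result is $\ell^{1/2}e^{-v}T\{\nu(D)+o(1)\}$, as claimed. ∎

## Proof of Proposition 2

Fill $[N/\ell,N-N/\ell]$ with blocks separated by gaps of length $\ell^2$. Let $S_D$ be the supremum of $S$ over the sets $\Theta(D)$ of all blocks.

Let $D$ and $D'$ be disjoint. Applying Lemma 4 to $D$, $D'$ and their union shows that a block has exceedances of both types with probability $o(T/N)$. By (12), the joint probability of exceedances in any fixed number of distinct blocks is asymptotic to the product of their probabilities. Factorial moments give
$$\mathbb P(S_D\le u+x,\ S_{D'}\le u+x')\to\exp\{-\nu(D)e^{-x}-\nu(D')e^{-x'}\}.\tag{16}$$
This also holds for $c=\infty$, with $D=D_R$ and $D'$ empty.

Since $NH^2(\hat g)\le C$, equations (7) and (8), summed over the bins meeting the second window, give
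$$\int\big(\sqrt{1+s_{\hat\theta}}-1\big)^2\le C.\tag{17}$$
For $c<\infty$ this bounds $\|s_{\hat\theta}\|_\infty$ and $\|s_{\hat\theta}\|_2$, so $\hat\theta\in\Theta_U$ whp for a fixed $U$. The condition $K\le2$ bounds the same norms, independently of $R$. Comparing (16) with Lemma 3(i) for large $x$ therefore shows that $\kappa=\lim_R\nu(D_R)$ is finite.

By (9), $S(\hat\theta)\ge S_{D_R}-o(1)$ for every $R$. Choose $x$ very negative and then $R$ large. By (16) and Lemma 3(ii), with probability arbitrarily close to one, $\hat\theta$ lies in $\Theta(D_R)$ for some block, $K(\hat\theta)$ is close to one, and $L_2-L_1=S_{D_R}+o(1)$. This gives the limits of $K(\hat\theta)$ and $L_2-L_1$.

By (16), $S_D-u$ and $S_{D_R\setminus D}-u$ converge to independent Gumbel variables. The first is the larger with probability $\nu(D)/\nu(D_R)$. Letting $R\to\infty$ gives the law of $(\hat\omega,\hat\sigma)$.

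Finally, a component altered by reduction has its weight or scale at an extreme of the permitted range, or its window within the closure of one bin. None of these holds in $\Theta(D_R)$. The conclusions therefore apply to the original $\hat g$. ∎

## Proof of Proposition 3

*The case $c=0$.* Every bin satisfies $\big(\sqrt{\hat g(B)/\phi(B)}-1\big)^2\le2MH^2(\hat g)\to0$. With (7), this gives $\min_i\tau_i\to1$ in probability.

*The case $0<c<\infty$.* By (8), $1/\tau_i=(1+o(1))\{1+s_{\hat\theta}(X_i)\}$. The function $s_{\hat\theta}$ is largest on the cell containing $\hat\mu$, which is occupied whp by Lemma 3(ii). By Proposition 2, $\max_i1/\tau_i$ converges in distribution to $1+\bar s$ under $\nu/\kappa$.

The function $\bar s$ is real analytic on $(-1/2,1/2)\times(0,\infty)$ and tends to zero as $\sigma\to\infty$. So its level sets are $\nu$-null, which proves the formula, and $\Psi_\beta(c)<1$.

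Since $s_\theta$ is positive on every cell, $K=1$ implies $h(\bar s)<c$. On the other hand, $h(\bar s(0,\sigma))\to c$ as $\sigma\to0$. As $\nu$ has a positive density, $\Psi_\beta(c)>0$ exactly when $c>h(\beta^{-1}-1)=c_\beta$.

*The case $c=\infty$.* We first show that $\kappa=\infty$. On $K=1$, for small $\sigma$ we have $\bar s\ge1$. Since $1\le w\log(1+w/\sigma)$, we also have $w\ge1/(C\log\sigma^{-1})$. In the basis $(w\partial_w,\sigma\partial_\mu,\sigma\partial_\sigma)$, the information matrix is
$$w\int q(t)q(t)^\top\frac{\bar se^{-t^2/2}}{1+\bar se^{-t^2/2}}\,\phi(t)\,dt,\qquad q(t)=(1,t,t^2-1)^\top,$$
whose determinant is at least $w^3/C$. Also $w\partial_wK=\int s_\theta\log(1+s_\theta)\le2K=2$. The density of $\nu$ is therefore at least $\sigma^{-2}(\log\sigma^{-1})^{-3/2}/C$, which is not integrable at zero. By (9) and (16),
$$S(\hat\theta)-u\to\infty\quad\text{in probability}.\tag{18}$$

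Next, whp some occupied bin meets $[\hat\mu_1-2\hat\sigma_1,\hat\mu_1+2\hat\sigma_1]$. Otherwise, halve $\hat\pi_1$, double $\hat\sigma_1$, and give the freed weight to $\hat f_0$. On each occupied bin, this multiplies the mass of the second component by at least $e^{3/2}/4>1.1$. It thus raises $L$ by at least $\sum_i\log\{1+0.1(1-\tau_i)\}$. Near-maximality forces $\sum_i(1-\tau_i)=o(1)$. Then $L(\hat g)\le L_1-\sum_i\log\tau_i=L_1+o(1)$, contrary to Proposition 1.

The cell of that occupied bin meets $[\hat\mu-3\hat\sigma,\hat\mu+3\hat\sigma]$, so $s_{\hat\theta}\ge\|s_{\hat\theta}\|_\infty/C$ there. If nothing is rejected, (8) gives $\|s_{\hat\theta}\|_\infty\le C/\beta$, and (17) then places $\hat\theta$ in a fixed $\Theta_U$. By Lemma 3(i) and (18), this has probability tending to zero.

*Continuity.* Let $c_k\to c$ with $0<c_k<\infty$. Choose $(n_k,\gamma_k)$, with $n_k\to\infty$, for which $\log M/\log n$, $M\ell/n$ and the FDR are within $1/k$ of $1$, $c_k$ and $\Psi_\beta(c_k)$. The convergence just proved applies to this sequence, so $\Psi_\beta(c_k)\to\Psi_\beta(c)$. ∎

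## Proof of Proposition 4

The first claim follows from (5). By Proposition 1, the probability of passing the BIC screen tends to $0$, $1-e^{-\kappa_3}$ and $1$ in the three ranges, and $\kappa_3=9\sqrt3/(4e^3)$. In the last two ranges $c=\infty$, so the unscreened rule makes a rejection whp by Proposition 3. ∎
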